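# Stochastic Equicontinuity for Lipschitz Classes of Mixingales: A Short Proof

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper gives a short, self-contained proof of the stochastic equicontinuity theorem of Hansen (1996). As in that theorem, the functions are Lipschitz in a bounded finite-dimensional parameter, the mixingale numbers are summable, and the Lipschitz coefficient has enough moments relative to the dimension. The original proof combines a chaining construction with a comparison of pairs. We show that the comparison of pairs, applied twice, makes the chaining construction unnecessary. No assumption is strengthened, and the argument also yields a rate.

## 1 Introduction

Weak convergence of an empirical process is usually proved by combining a finite-dimensional central limit theorem with stochastic equicontinuity. For dependent data the second property takes most of the work. Andrews and Pollard (1994) established it for bounded functions of strong mixing arrays. Hansen (1996) adapted their method to unbounded Lipschitz parametric classes of mixingales. Later results under other conditions include Hagemann (2012), Mohr (2017), and Scholze and Steland (2024).

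Hansen's proof has four parts. It begins with a moment inequality. It then approximates the process on a net whose mesh depends on the sample size. Next it chains through nested nets, down to one of fixed mesh. Finally, it invokes the "comparison of pairs" of Andrews and Pollard to pass from nearby parameters to functions that are close in the required seminorm.

The shortest alternative known to us replaces the two middle parts by the Kolmogorov–Chentsov estimate. This moves the work into the proof of that estimate, which is usually done by chaining (see Kühn and Schilling, 2022), by Sobolev embedding (see Andreev and Lang, 2013), or by the inequality of Garsia, Rodemich and Rumsey (1970). Cox and van Winden (2024) give a quick derivation from an embedding theorem, which they prove by chaining. On each of these routes the passage to the seminorm remains to be done.

This paper shows that the comparison of pairs also does the work of the two middle parts. Applied to pairs of nearby parameters, it shows that a Hölder constant $H_n$ of the empirical process satisfies

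$$3H_n\le 2H_n+C,$$

with $C$ independent of $n$. The Lipschitz condition makes $H_n$ finite, so $H_n\le C$. Applied again, to pairs that are close in the seminorm, it gives the theorem. The proof needs no nested nets, no mesh depending on $n$, no sum over scales, and no continuity or embedding theorem.

The ingredients are known. Lemma 1 follows McLeish (1975) and Hansen (1991, 1996), with an elementary inequality of Rio (2009) replacing Burkholder's. Lemma 2 is the Andrews–Pollard comparison on a grid, combined with the bound for a finite maximum used by Pisier (1983). Absorbing a finite supremum into the left side of an inequality is a standard device, seen for example in the net bound for a matrix norm (Vershynin, 2018, Section 4.4). The contribution here is the observation that absorption and the comparison of pairs suffice. Everything needed for the main theorem, including Rio's inequality, is proved below.

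Section 2 states the assumptions and results. Section 3 checks the assumptions for Hansen's three types of arrays, and Section 4 concludes. The Appendix contains the proofs.

## 2 Main Theory

### 2.1 Function Class and Stochastic Equicontinuity

The data $\{X_{ni}:1\le i\le n\}$ take values in a measurable space $\mathcal X$. Row $n$ carries a filtration $\{\mathcal F_{ni}:i\in\mathbb Z\}$. Write $\|Z\|_q=(E|Z|^q)^{1/q}$ and

$$\nu_n g=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_{ni})-Eg(X_{ni})\big).$$

Consider a class $F=\{f(\cdot,\theta):\theta\in\Theta\}$ of measurable real functions, with each $f(X_{ni},\theta)$ integrable. We call $g_{\theta\theta'}=f(\cdot,\theta)-f(\cdot,\theta')$ an *increment*. Throughout the paper, $\Theta\subset\mathbb R^a$ is bounded and

$$|g_{\theta\theta'}(x)|\le b(x)\,|\theta-\theta'|^\lambda \tag{1}$$

for some $\lambda>0$ and some measurable $b:\mathcal X\to[0,\infty)$. We take $|\cdot|$ to be the maximum norm and $\Theta\subset[0,1)^a$. This loses no generality, because changing the norm and translating or rescaling the parameter only multiplies $b$ by a constant.

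The goal is the following property, with $q$ and $\rho$ as specified in Section 2.2.

**Condition 1** (Stochastic Equicontinuity)

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \Big\|\sup_{f',f''\in F:\ \rho(f'-f'')<\delta}|\nu_nf'-\nu_nf''|\Big\|_q=0. \tag{2}$$

### 2.2 $L^q$ Mixingale Classes

**Assumption 1** *There are constants $s\ge q\ge2$, $\gamma\in[1/2,1]$, and $\psi_m\ge0$ with $\Psi=\sum_{m\ge0}\psi_m<\infty$, such that every increment $g$ satisfies, for $1\le i\le n$ and $m\ge0$,*

$$\|E(g(X_{ni})\mid\mathcal F_{n,i-m})-Eg(X_{ni})\|_q\le\psi_m\|g(X_{ni})\|_s^\gamma, \tag{3}$$

$$\|g(X_{ni})-E(g(X_{ni})\mid\mathcal F_{n,i+m})\|_q\le\psi_{m+1}\|g(X_{ni})\|_s^\gamma. \tag{4}$$

Put

$$\rho_n(g)=\Big(\frac1n\sum_{i=1}^n\|g(X_{ni})\|_s^{2\gamma}\Big)^{1/(2\gamma)},\qquad \rho(g)=\limsup_{n\to\infty}\rho_n(g).$$

Thus $\rho$ is the seminorm that Hansen denotes by $\rho_q$.

**Assumption 2** $\rho(b)<\infty$.

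Hansen's assumptions imply these. He also requires $\rho(f)<\infty$ on $F$, and he imposes (3) and (4) on all linear combinations of two members of $F$. The restriction to increments matters when $\gamma<1$. In that case, applying (3) and (4) with $m=0$ to $tg$ and letting $t\to\infty$ would force $g(X_{ni})$ to be almost surely constant.

Condition 1 concerns only large $n$. We therefore set $B=\rho(b)+1$ and discard, once and for all, the finitely many rows with $\rho_n(b)>B$. Assumption 1 is needed only in the remaining rows. In these rows $b(X_{ni})\in L^s$, and (1) gives

$$\rho_n(g_{\theta\theta'})\le B|\theta-\theta'|^\lambda \tag{5}$$

and

$$|\nu_ng_{\theta\theta'}|\le W_n|\theta-\theta'|^\lambda,\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^n\big(b(X_{ni})+Eb(X_{ni})\big)\in L^q. \tag{6}$$

By (6) the sample paths are continuous. Each supremum of the process may thus be taken over a countable dense subset of its index set, and is measurable.

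### 2.3 Results

The dependence assumption enters only through a moment bound.

**Lemma 1** *Under Assumptions 1 and 2, every increment $g$ satisfies*

$$\|\nu_ng\|_q\le K\rho_n(g)^\gamma,\qquad K=4\Psi\sqrt{q-1}.$$

Hansen states this bound with $\rho$ on the right. For fixed $n$ one needs $\rho_n$, since altering a single row does not change $\rho$. We will pass to the limit only over a fixed finite set of increments.

For a nonempty set of pairs $A\subset\Theta\times\Theta$ and for $r>0$, define

$$S_n(A)=\Big\|\sup_{(\theta,\theta')\in A}|\nu_ng_{\theta\theta'}|\Big\|_q,\qquad \omega_n(r)=\Big\|\sup_{|\theta-\theta'|\le r}|\nu_ng_{\theta\theta'}|\Big\|_q.$$

Partition $\mathbb R^{2a}$ into the cubes $r(k+[0,1)^{2a})$, $k\in\mathbb Z^{2a}$. Form a finite, nonrandom set $A_r\subset A$ by choosing one point of $A$ from each cube that meets $A$.

**Lemma 2** (Comparison of pairs) *Under Assumptions 1 and 2,*

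$$S_n(A)\le2\omega_n(r)+K(\#A_r)^{1/q}\max_{(\tau,\tau')\in A_r}\rho_n(g_{\tau\tau'})^\gamma. \tag{7}$$

Two applications of (7) give the main theorem of Hansen (1996, Section 2.3), together with a rate.

**Theorem 1** *Let $\Theta\subset\mathbb R^a$ be bounded, and let (1) and Assumptions 1 and 2 hold with $q>a/(\lambda\gamma)$. Then Condition 1 holds. More precisely, there is a constant $C_0<\infty$ such that, for $0<\delta\le1$,*

$$\limsup_{n\to\infty}\Big\|\sup_{f',f''\in F:\ \rho(f'-f'')<\delta}|\nu_nf'-\nu_nf''|\Big\|_q\le C_0\,\delta^\kappa,\qquad \kappa=\gamma\,\frac{q\lambda\gamma-a}{q\lambda\gamma+a}>0. \tag{8}$$

We do not claim that the exponent $\kappa$ is optimal.

## 3 Applications

The following applications are Hansen's, and we follow his verifications, restricted to increments. They play no part in the proof of Theorem 1. In each case $\rho$ is formed with the indicated $s$ and $\gamma$.

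### 3.1 Martingale Difference Arrays

Suppose that $\{f(X_{ni},\theta),\mathcal F_{ni}\}$ is a martingale difference array for every $\theta$. Increments inherit this property. For $q\ge2$, Assumption 1 therefore holds with $s=q$, $\gamma=1$, $\psi_0=1$, and $\psi_m=0$ for $m\ge1$.

**Corollary 1** *For such arrays, Condition 1 holds with $s=q\ge2$ and $\gamma=1$, provided $\rho(b)<\infty$ and $q>a/\lambda$.*

### 3.2 Mixing Arrays

Take $\mathcal F_{ni}=\sigma(X_{nj}:j\le i)$. For $m\ge1$, let $\alpha_m$ be the supremum of $|P(G\cap G')-P(G)P(G')|$ over all $n$, $i$, $G\in\mathcal F_{ni}$, and $G'\in\sigma(X_{nj}:j\ge i+m)$. McLeish (1975, Lemma 2.1) showed that if $Z$ is measurable with respect to the latter $\sigma$-field and $1\le q\le s$, then

$$\|E(Z\mid\mathcal F_{ni})-EZ\|_q\le6\alpha_m^{1/q-1/s}\|Z\|_s. \tag{9}$$

Hence (3) holds with $\gamma=1$, $\psi_0=2$, and $\psi_m=6\alpha_m^{1/q-1/s}$ for $m\ge1$. The left side of (4) vanishes.

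**Corollary 2** *Let $s>q\ge2$ and $\gamma=1$. If $\sum_m\alpha_m^{1/q-1/s}<\infty$, $\rho(b)<\infty$, and $q>a/\lambda$, then Condition 1 holds.*

### 3.3 Near-Epoch Dependent Arrays

Now define $\mathcal F_{ni}$ and $\alpha_m$ from an underlying array $\{V_{ni}\}$. Let $E_i^m$ denote conditional expectation given $\{V_{nj}:|j-i|\le m\}$. Suppose that there are finite constants $M$ and $\eta_m$ such that, for all $f\in F$, $i\le n$, and $m\ge1$,

$$\|f(X_{ni})\|_s\le M,\qquad \|f(X_{ni})-E_i^mf(X_{ni})\|_q\le\eta_m. \tag{10}$$

For an increment $g$, the variable $Z=g(X_{ni})$ then satisfies

$$\|Z\|_s\le(2M)^{1-\gamma}\|Z\|_s^\gamma,\qquad \|Z-E_i^mZ\|_q\le2\min(\eta_m,\|Z\|_s)\le2\eta_m^{1-\gamma}\|Z\|_s^\gamma.$$

Let $k\ge2m\ge2$. Inequality (9), applied to $E_i^mZ$, gives

$$\|E(Z\mid\mathcal F_{n,i-k})-EZ\|_q\le\|Z-E_i^mZ\|_q+6\alpha_m^{1/q-1/s}\|Z\|_s.$$

Also $\|Z-E(Z\mid\mathcal F_{n,i+k-1})\|_q\le2\|Z-E_i^mZ\|_q$, because $E_i^mZ$ is $\mathcal F_{n,i+k-1}$-measurable. Thus (3) and (4) hold with $\psi_0=\psi_1=2(2M)^{1-\gamma}$ and

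$$\psi_{2m}=\psi_{2m+1}=4\eta_m^{1-\gamma}+6(2M)^{1-\gamma}\alpha_m^{1/q-1/s},\qquad m\ge1.$$

**Corollary 3** *Let $s>q\ge2$ and $1/2\le\gamma<1$. If (10) holds, $\sum_m(\eta_m^{1-\gamma}+\alpha_m^{1/q-1/s})<\infty$, $\rho(b)<\infty$, and $q>a/(\lambda\gamma)$, then Condition 1 holds.*

## 4 Conclusion

Hansen's theorem follows from a moment bound and two uses of one comparison inequality. The Lipschitz condition supplies a crude modulus of continuity whose constant may grow with $n$. Because that constant is finite, a comparison of two scales improves it to one that is uniform in $n$. This step uses continuity of the sample paths, so the proof, like the theorem, does not cover discontinuous classes.

## 5 Appendix

#### Proof of Lemma 1.

We use Rio's (2009) inequality: for $q\ge2$, martingale differences $D_1,\dots,D_n\in L^q$ satisfy

$$\Big\|\sum_{i=1}^nD_i\Big\|_q^2\le(q-1)\sum_{i=1}^n\|D_i\|_q^2. \tag{11}$$

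Its proof is recalled at the end of the Appendix.

Write $\xi_i=g(X_{ni})-Eg(X_{ni})$, and for $m\in\mathbb Z$ set

$$Y_{mi}=E(\xi_i\mid\mathcal F_{n,i+m})-E(\xi_i\mid\mathcal F_{n,i+m-1}).$$

Since $\psi_m\to0$, (3) and (4) show that the telescoping series $\sum_mY_{mi}$ converges to $\xi_i$ in $L^q$. By (3) for $m\le0$ and (4) for $m\ge1$,

$$\|Y_{mi}\|_q\le(\psi_{|m|}+\psi_{|m|+1})\|g(X_{ni})\|_s^\gamma.$$

For fixed $m$, the $Y_{mi}$ are martingale differences in $i$. Minkowski's inequality and (11) give

$$\|\nu_ng\|_q\le\sum_{m\in\mathbb Z}\Big\|\frac1{\sqrt n}\sum_{i=1}^nY_{mi}\Big\|_q\le\sqrt{q-1}\,\rho_n(g)^\gamma\sum_{m\in\mathbb Z}(\psi_{|m|}+\psi_{|m|+1})\le K\rho_n(g)^\gamma.\qquad\square$$

#### Proof of Lemma 2.

Given $(\theta,\theta')\in A$, let $(\tau,\tau')\in A_r$ lie in the same cube. Then $|\theta-\tau|\le r$, $|\tau'-\theta'|\le r$, and $g_{\theta\theta'}=g_{\theta\tau}+g_{\tau\tau'}+g_{\tau'\theta'}$. Therefore

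$$\sup_{A}|\nu_ng_{\theta\theta'}|\le2\sup_{|\theta-\theta'|\le r}|\nu_ng_{\theta\theta'}|+\Big(\sum_{A_r}|\nu_ng_{\tau\tau'}|^q\Big)^{1/q}.$$

Take $L^q$ norms and apply Lemma 1 to each term of the sum. $\square$

#### Proof of Theorem 1.

Put $\beta=\lambda\gamma-a/q$, so that $0<\beta\le\lambda$, and define

$$H_n=\sup_{r>0}\ r^{-\beta}\omega_n(r).$$

Distances in $\Theta$ are at most 1, so (6) gives $H_n\le\|W_n\|_q<\infty$.

*Step 1: pairs of nearby parameters.* Fix an integer $J$ with $J^\beta\ge3$. For $0<r\le1$, take $A=\{(\theta,\theta'):|\theta-\theta'|\le Jr\}$. Each grid index $\lfloor\theta_j/r\rfloor$ has at most $2/r$ possible values, and on $A$ it differs from $\lfloor\theta'_j/r\rfloor$ by at most $J$. Hence $\#A_r\le(2/r)^a(2J+1)^a$. By (7) and (5),

$$\omega_n(Jr)\le2\omega_n(r)+Cr^\beta,\qquad C=K(4J+2)^{a/q}B^\gamma J^{\lambda\gamma}.$$

This also holds for $r>1$, where $\omega_n(Jr)=\omega_n(r)$. Divide by $r^\beta$ and take the supremum over $r>0$ to get

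$$3H_n\le J^\beta H_n\le2H_n+C.$$

Since $H_n$ is finite, $H_n\le C$.

*Step 2: pairs close in the seminorm.* Take $A=\{(\theta,\theta'):\rho(g_{\theta\theta'})<\delta\}$, so that $S_n(A)$ is the norm in (8). For $0<r\le1$, the set $A_r$ has at most $(2/r)^{2a}$ elements and does not depend on $n$. Each element satisfies $\limsup_n\rho_n(g_{\tau\tau'})<\delta$. By (7) and Step 1,

$$\limsup_{n\to\infty}S_n(A)\le2Cr^\beta+K(2/r)^{2a/q}\delta^\gamma.$$

Choosing $r=\delta^{\gamma/(\beta+2a/q)}$ gives (8) with $C_0=2C+4^{a/q}K$. Letting $\delta\downarrow0$ gives (2). $\square$

#### Proof of (11), after Rio (2009).

By induction it suffices to show that

$$\|U+D\|_q^2\le\|U\|_q^2+(q-1)\|D\|_q^2$$

whenever $U,D\in L^q$ and $E(D\mid U)=0$. This is clear if $U=0$ almost surely. Otherwise let $u(t)=E|U+tD|^q$, which is twice continuously differentiable by dominated convergence. The conditional Jensen inequality gives $u(t)\ge u(0)>0$, so $u'(0)=0$. Using $2/q\le1$ and then Hölder's inequality,

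$$(u^{2/q})''\le\frac2q\,u^{2/q-1}u''=2(q-1)\,u^{2/q-1}E\big(|U+tD|^{q-2}D^2\big)\le2(q-1)\|D\|_q^2.$$

Taylor's formula for $u^{2/q}$ on $[0,1]$ completes the proof. $\square$
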